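# Which Weights Keep Quartet-based Species Trees Consistent Without a Molecular Clock?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene trees are often weighted or filtered by their apparent quality before they are summarized into a species tree. We determine what such weights can achieve under the multi-species coalescent when mutation rates and population sizes differ among branches. For four species, a fixed time-reversible substitution model, and any fixed locus length, we characterize all consistent methods that add a label-invariant score across loci. In expectation, each is a vote by the true gene trees, weighted by branch lengths in one specific way. It follows that, on four species and with ties treated equally, no weighting of maximum likelihood gene trees by any function of the alignment is consistent.

We then classify, within three families, the bounded weights that never mislead when gene trees are correct. Up to null sets, a weight determined by the induced quartet may depend only on its internal length and its total terminal length. With five or more species, a weight for a whole gene may depend only on the total length of the gene tree. In weighted ASTRAL, a branch support that varies continuously with the gene tree may depend only on the length of that branch and the total length. In particular, with five or more species, discarding loci that have no informative sites makes ASTRAL positively misleading for some species trees, even when it is given the true gene trees.

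**Key words:** Phylogenomics, ILS, Summary methods, Weighted ASTRAL, Gene filtering, Statistical consistency.

## Introduction

Under the multi-species coalescent (MSC) model of incomplete lineage sorting, the most probable unrooted gene tree on four species matches the species tree (Allman et al., 2011). ASTRAL (Mirarab et al., 2014) uses this fact to estimate the species tree consistently from true gene trees. The guarantee does not survive gene tree estimation. Although some summary methods are robust to estimation error under a molecular clock (Roch and Warnow, 2015), biased gene trees can mislead them (Xi et al., 2015). Roch et al. (2019) proved that without a clock, voting on maximum likelihood (ML) topologies is positively misleading on four species at every fixed locus length, as is fully partitioned ML.

A natural response is to trust some genes more than others. Loci have been selected by support (Salichos and Rokas, 2013), clock-likeness (Smith et al., 2018), and other criteria, with mixed results in simulations (Molloy and Warnow, 2018). Zhang and Mirarab (2022) replaced selection with quartet weights built from branch supports, terminal branch lengths, or both. Their method, weighted ASTRAL, improved accuracy, and its weights have been adopted elsewhere (Han and Molloy, 2025). They proved that length weighting is consistent on true gene trees under their rate models, and that support weighting enlarges the range of consistency under an abstract model of gene tree error. They left hybrid weighting open and proposed looking for other weights.

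Existing theory treats particular schemes. Roch et al. (2019) showed that one pipeline with a stringent bootstrap filter fails. On the positive side, CASTER (Zhang et al., 2025) is consistent without estimating gene trees: it adds signed site scores, related to the linear invariants of Lake (1987). These results leave two questions. Can *some* weighting of estimated gene trees restore consistency? And which weights at least do no harm when the gene trees are correct?

We answer the first question negatively for ML gene trees on four species, by characterizing every consistent additive method. We answer the second for three families of weights. The starting point is that a method should favor no resolution of an unresolved tree, a familiar diagnostic for long branch attraction (e.g., Susko, 2015). We show that under the MSC this condition on averages forces pointwise identities on the weights, and we solve those identities. The converse statements use a standard coalescent symmetry, versions of which underlie the guarantees of ASTRAL and CASTER.

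## Results

We call a method *safe* if the true species tree always has the largest expected score, possibly with ties. An unsafe method is positively misleading for some species tree. Precise statements are in Material and Methods.

### Estimated gene trees

**Consistent additive methods are length-weighted votes.** Consider any method that scores the three topologies on four species from each alignment, treats species names symmetrically, and adds the scores across loci. It need not build gene trees. Theorem 1 shows that it is consistent exactly when its expected scores have the following form, up to a term shared by the three topologies. A true gene tree $ab|cd$, with terminal lengths $l_a,\dots,l_d$ and internal length $x$, transfers

$$F(l_a+l_d,\;l_b+l_c,\;x)$$

votes from $ac|bd$ to $ab|cd$, and the corresponding amount from $ad|bc$. Here $F$ is nonnegative and not identically zero.

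**No weights rescue ML gene trees.** Because $F$ sees terminal lengths only through sums, it is determined by trees with $l_a=l_b=0$. On such trees, $a$ and $b$ have identical sequences. Theorem 2 deduces that a consistent additive method must sometimes prefer a topology that *separates two identical sequences*. ML never does so, whatever weight is attached to its answer. This rules out all support measures, contraction thresholds, and per-locus filters at once, including those tuned to the locus length.

### Correct gene trees

Theorem 3 gives the safe members of three families of bounded, nonnegative weights. The first two rows hold up to null sets.

| Object being weighted | A safe weight can depend only on |
|---|---|
| A quartet, through its induced tree | Its internal length and total terminal length |
| A whole gene, with at least five species | The total length of the gene tree |
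| A branch, through a continuous support in support or hybrid weighting | Its own length and the total length of the gene tree |

Every positive weight of these forms gives a consistent method. The last row decides when hybrid weighting is safe for correct gene trees whose supports are continuous functions of the tree.

**Common choices are unsafe.** Every nonzero alignment filter that discards loci with at most one differing sequence is unsafe (Corollary 1). So is weighting by rescaled approximate Bayes support. Under the Jukes–Cantor model it can fail on true gene trees however long the species branch is in coalescent units (Corollary 2). Unweighted ASTRAL is consistent on the same gene trees.

**Changing the summary method does not remove the problem.** Suppose a bounded positive gene weight is not a function of total length times a function of topology. Theorem 4 then gives two species tree topologies whose weighted gene tree topology distributions are arbitrarily close, although all internal branches of one stay above a fixed length.

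## Discussion

### Further observations

These results are compatible with the support-weighting theorem of Zhang and Mirarab (2022). Their error model draws the quality of a gene independently of its topology. Support computed from sequences lacks this independence, because it reacts to whether the long branches are sisters. Their length weight $e^{-L}$, in contrast, belongs to the safe class. It also suggests a safe variant of support weighting: replace each support by a fixed function of branch length and total length. Their optimization algorithm applies unchanged, although the guarantee concerns correct gene trees.

The failures are not confined to isolated parameter values. For an alignment score, the expected score differences at an unresolved four-species tree are analytic in its parameters. A score that is biased at one such tree is therefore biased at almost every such tree with the same outgroup. The effect can nevertheless be small. If all quartet weights on true gene trees lie in $[w_-,w_+]$ and all internal branches have at least $f$ coalescent units, the true tree wins whenever $(3e^f-2)w_->w_+$. Weighting may thus still improve accuracy on finite data.

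### Limits and future work

Theorems 1 and 2 concern four species and scores added across loci. They do not cover co-estimation or methods that transform pooled data nonlinearly (e.g., Dasarathy et al., 2015). Theorem 1 characterizes expected scores but does not list which functions $F$ are attainable at a given locus length. For weights that depend jointly on a quartet and the rest of the gene tree, outside the three families, we obtain only a necessary condition (Lemma 3). All negative results allow rates to vary among lineages, and a clock admits more safe weights.

## Material and Methods

### Notation and background

We sample one lineage from each of $n\ge4$ species at independent loci. A *fixed model* is a rooted binary species tree in which each branch has a positive length in substitution units (SU) and a positive pairwise coalescence rate per SU. Their product is its length in coalescent units (CU). The branch above the root is infinitely long. In a *mixed model*, each locus draws its lengths and rates from a common distribution, while the rooted topology stays fixed. We write $S^*$ for the unrooted species topology.

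A gene tree $G$ is unrooted, with SU edge lengths $l(e)$ and total length $|G|$. Its restriction to $\{a,b,c,d\}$ has terminal lengths $l=(l_a,l_b,l_c,l_d)$, with sum $L$, and internal length $x$. Let $\delta_1,\delta_2,\delta_3$ indicate the topologies

$$T_1=ab|cd,\qquad T_2=ac|bd,\qquad T_3=ad|bc.$$

"Almost everywhere" (a.e.) refers to Lebesgue measure on the lengths.

**Sequences.** Each locus has $m\ge1$ sites, independent and identically distributed given $G$. They evolve under a fixed stationary, irreducible, time-reversible Markov model on finitely many states (at least two). Finitely many positive rate categories are allowed. We use two standard properties.

- **(S1)** On each topology, the probability of an alignment is a finite linear combination of terms $\exp(-\sum_e\mu_e l(e))$ with all $\mu_e\ge0$. It does not depend on how zero-length edges are resolved.
- **(S2)** An alignment has positive probability exactly when species at distance zero have identical sequences.

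**Safety and consistency.** A *score* gives each topology $S$ a bounded measurable value $X(S)$ at each locus, and the method maximizes the sum over loci. The score is *safe* if $\mathbb E X(S^*)\ge\mathbb E X(S)$ for all $S$ and all fixed models. The inequality then holds for mixed models too. It is *consistent* if, under every fixed model, $S^*$ is the unique maximizer with probability tending to one.

By the law of large numbers, an unsafe score almost surely rejects $S^*$ eventually under some fixed model. Consistency is equivalent to strict inequality for all $S\ne S^*$, since a sum of independent copies of a bounded mean-zero variable is positive with limiting probability at most $1/2$. Both properties depend only on expectations, so a random score can be replaced by its conditional mean.

### Theoretical results: balance at a trichotomy

A *null model with outgroup $o$* is a four-species model with one unresolved node. The three other species have terminal branches leading into one population of SU length $\tau$ and coalescence rate $\alpha$. Its surviving lineages meet the lineage of $o$ in the root population, which has rate $\beta$. The four terminal branch lengths form a vector $p>0$.

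A function $h$ on four-leaf gene trees consists of functions $h_i(l,x)$, one for each $T_i$. It is *balanced* if its expectation is zero under every null model. It is *regular* if it is bounded, measurable, and Lipschitz in $l$ uniformly in $x$. Let $o(i)$ be the species paired with $o$ in $T_i$, let $\mathbf e_a,\dots,\mathbf e_d$ be the unit vectors, and put

$$H_o(p;y,x)=\sum_{i=1}^3h_i\big(p+y\,\mathbf e_{o(i)},\,x\big).$$

**PROPOSITION 1.** *If $h$ is regular and balanced, then for a.e. $x,y>0$, all $p>0$, and every $o$,*

$$H_o(p;x,x)=0,\tag{1}$$

$$H_o(p;y,x)+H_o(p;x,y)=0.\tag{2}$$

**PROPOSITION 2.** *Let $U=(U_1,U_2,U_3)$ be regular, and suppose the three numbers $\mathbb E[U_i\delta_i]$ agree under every null model. Then, for a.e. $x$, the three functions $U_i(\cdot,x)$ coincide and depend on $l$ only through $L$.*

### Scores computed from alignments

Let $n=4$ and $X_i=X(T_i)$. A score is *label-invariant* if relabeling the species permutes its values accordingly. It is *centered* if $X_1+X_2+X_3=0$. Centering does not change the method. For a function $F(u,v,x)$ symmetric in $u$ and $v$, write

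$$F^1=F(l_a+l_b,l_c+l_d,x),\quad F^2=F(l_a+l_c,l_b+l_d,x),\quad F^3=F(l_a+l_d,l_b+l_c,x).$$

**THEOREM 1.** *Let $n=4$. A centered, label-invariant score computed from the alignment is safe if and only if there is a function $F\ge0$, symmetric in its first two arguments, such that*

$$\mathbb E[X_i\mid G]=F^k(\delta_i-\delta_j)+F^j(\delta_i-\delta_k)\qquad\text{whenever }\{i,j,k\}=\{1,2,3\}.\tag{3}$$

*It is consistent if and only if, in addition, $F\not\equiv0$.*

**REMARK.** Consistent scores exist. Under the Jukes–Cantor model with $m\ge2$, let $\chi^r_{ab}$ equal $1$ if $a$ and $b$ agree at site $r$, and $-1/3$ otherwise. Following the product invariants of Cavender and Felsenstein (1987), take $X_1=\frac12(\chi^1_{ab}\chi^2_{cd}+\chi^2_{ab}\chi^1_{cd})$, and define $X_2,X_3$ by relabeling. The conditional mean of $\chi^r_{ab}$ is $e^{-4t/3}$ when $a$ and $b$ are at distance $t$. After centering, $F=\frac13e^{-4L/3}(1-e^{-8x/3})$, which is proportional to a hybrid weight (4).

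A score *respects identical sequences* if, whenever two species have identical sequences, the topology pairing them has a maximal score.

**THEOREM 2.** *Let $n=4$ and fix any $m$. No score computed from the alignment that respects identical sequences is consistent. Such a score is unsafe unless its three values agree on every alignment containing two identical sequences.*

*In particular, giving the ML topology an arbitrary nonnegative weight computed from the alignment, shared equally among tied topologies, is never consistent. The same holds with parsimony topologies, or the bootstrap frequencies of either estimator, in place of the ML topology.*

### Weights on correct gene trees

Now $X(S)$ is the sum of the weights of the quartets shared by $S$ and the true gene tree $G$. Weights are bounded, measurable, and nonnegative. The hybrid weight of Zhang and Mirarab (2022), with a scale $\lambda\ge0$, is

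$$e^{-\lambda L}\Big(1-\prod_{e\in\mathcal P}\big(1-s(G,e)\big)\Big),\tag{4}$$

where $\mathcal P$ is the internal path of the quartet and $s(G,e)\in[0,1]$. Support weighting is the case $\lambda=0$.

We call $s$ *continuous* if it is defined and continuous for all nonnegative lengths, and is unchanged by a nearest neighbor interchange (NNI) across a zero-length edge other than $e$. By (S1), the expected bootstrap frequency of a split is an example.

**THEOREM 3.**

*(a) Suppose the weight of a quartet is a function of its induced tree. If the score is safe for $n=4$, this function equals $\psi(L,x)$ a.e., for some $\psi$.*

*(b) Let $n\ge5$, and suppose every quartet of $G$ has weight $\omega(G)$. If the score is safe, then $\omega(G)=g(|G|)$ a.e., for some $g$.*

*(c) Let $n\ge4$, and suppose the weights are (4) with continuous $s$. If the score is safe, then $s(G,e)=\hat s(l(e),|G|)$ for some $\hat s$.*

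*Conversely, weights of these three forms are safe for every $n$. They are consistent if they are positive on trees with positive lengths.*

For a positive gene weight $\omega$, define the weighted topology distribution

$$P^\omega(T)=\mathbb E[\omega(G);\,G\text{ has topology }T]\,/\,\mathbb E[\omega(G)].$$

Say that $\omega$ *confounds species trees* if there are two sequences of mixed models, on two different unrooted topologies, whose distributions $P^\omega$ have the same limit, while all internal CU lengths in the first sequence are at least some fixed $f>0$.

**THEOREM 4.** *Let $n\ge5$, and let $\omega$ be bounded, measurable, and positive on trees with positive lengths. Then $\omega$ confounds species trees unless $\omega(G)=c(T)g(|G|)$ a.e., where $T$ is the topology of $G$. A weight that has this form everywhere and is bounded away from zero does not confound species trees.*

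**COROLLARY 1.** *Let $n\ge5$. Retain each locus with a probability determined by its alignment. Suppose this probability is not identically zero, but vanishes whenever $n-1$ sequences are identical. Then ASTRAL on the true gene trees of the retained loci is unsafe, and the filter confounds species trees.*

For $n=4$, let $\Lambda_i$ be the supremum of the likelihood on $T_i$. The approximate Bayes support of $T_i$ is $\pi_i=\Lambda_i/(\Lambda_1+\Lambda_2+\Lambda_3)$ (Anisimova et al., 2011). We use the rescaling of Zhang and Mirarab (2022), truncated at zero: $\max\{0,(3\pi_i-1)/2\}$.

**COROLLARY 2.** *Assume the Jukes–Cantor model, and fix $m\ge1$, $\lambda\ge0$, and $f>0$. Apply (4) to true gene trees with their true lengths and this rescaled support. The method is positively misleading under some four-species fixed model whose unrooted internal branch has CU length $f$.*

## Appendix: Proofs

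### Exchanging lineages

Name four species so that their rooted species tree is $(((a,b),c),d)$ or $((a,b),(c,d))$. Let $v$ be the most recent common ancestor of $a,b,c$. Let $\mathcal E$ be the event that two of the four lineages coalesce below $v$. On $\mathcal E$, the gene quartet is $T_1$. If internal branches have CU length at least $f$, then $\mathbb P(\mathcal E)\ge1-e^{-f}$.

**LEMMA 1.** *For any two of $a,b,c$, there is a measure-preserving involution of $\mathcal E^c$ that transposes these two species in the quartet topology. It preserves $|G|$, the edge lengths on the internal path, the sum of the two species' terminal lengths, and each of the other two terminal lengths.*

*Proof.* On $\mathcal E^c$, the lineages of $a,b,c$ reach $v$ separately, and none has merged with that of $d$. Exchange the subtrees carried by the two chosen lineages at $v$. The remaining coalescent process is exchangeable in the lineages that reach $v$, so this preserves probability. All coalescences among the four lineages occur above $v$, so the internal path is untouched. The two terminal paths only trade their portions below $v$. ∎

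### Proof of Proposition 1

By relabeling, take $o=d$ and write $H=H_d$. Fix $\beta$, and put $\mathbf u=\mathbf e_a+\mathbf e_b+\mathbf e_c$.

**Isolating one coalescence.** Let $N_\alpha(p,\tau)=0$ be the null expectation of $h$. Let $J_\alpha(p,\tau)$ be the sum, over the three ingroup pairs, of the expectation of $h$ when that pair merges at the bottom of the shared population. Conditioning on the first $\varepsilon<\tau$ units of this population gives

$$N_\alpha(p,\tau)=e^{-3\alpha\varepsilon}N_\alpha(p+\varepsilon\mathbf u,\tau-\varepsilon)+\int_0^\varepsilon\alpha e^{-3\alpha t}J_\alpha(p+t\mathbf u,\tau-t)\,dt.$$

Both $N_\alpha$ terms vanish. Divide by $\alpha$ and let $\alpha\to0$. A second coalescence in this population has probability at most $\alpha\tau$, so

$$\int_0^\varepsilon J(p+t\mathbf u,\tau-t)\,dt=0,\tag{5}$$

where $J$ is defined as $J_\alpha$ but with no second coalescence below the root.

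**Computing $J$.** Suppose $a$ and $b$ have merged. Each pair of the three lineages entering the root is the first to merge, at time $t$, with density $\beta e^{-3\beta t}$. The last merger follows after a further time $v$, with density $\beta e^{-\beta v}$. Put $x=\tau+t$ and $p'=p+t\mathbf e_d$. The gene tree has topology $T_1$ and the following lengths.

| First merger in the root | Terminal lengths | Internal length |
|---|---|---|
| $ab$ with $c$ | $p'+2v\mathbf e_d+x\mathbf e_c$ | $x$ |
| $ab$ with $d$ | $p'+(x+2v)\mathbf e_c$ | $x$ |
| $c$ with $d$ | $p'+x\mathbf e_c$ | $x+2v$ |

Summing over the three initial pairs gives

$$J(p,\tau)=\int_0^\infty\beta e^{-3\beta t}K_\beta(p+t\mathbf e_d,\tau+t)\,dt,\tag{6}$$

where

$$K_\beta(p,x)=\int_0^\infty\beta e^{-\beta v}\big[H(p+2v\mathbf e_d;x,x)+H(p;x+2v,x)+H(p;x,x+2v)\big]\,dv.$$

**Removing the integrals.** The function $K_\beta$ is bounded and uniformly Lipschitz in $p$. By (6), $J$ is Lipschitz in $p$ and along the direction $(\mathbf e_d,1)$, so it is continuous. Thus (5) gives $J\equiv0$. Differentiating (6) along that direction gives $K_\beta=0$ a.e. By continuity in $p$, for a.e. $x$ we have $K_\beta(p,x)=0$ for all $p$ and all positive integers $\beta$.

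Almost every $x$ is a Lebesgue point of $h_i(l,\cdot)$ for all $i$ and all $l$. This holds for rational $l$ by countability and extends by the uniform Lipschitz bound. At such an $x$, we have $K_\beta(p,x)\to3H(p;x,x)$ as $\beta\to\infty$, which proves (1).

The first term in the bracket therefore vanishes. A bounded function whose Laplace transform vanishes at all positive integers is zero a.e. Hence (2) holds for a.e. $y=x+2v>x$, first for rational $p$ and then for all $p$ by continuity. Equation (2) is symmetric in $x$ and $y$, which completes the proof. ∎

### Proof of Proposition 2

Write $A_x=U_1(\cdot,x)$ and $A'_x=U_2(\cdot,x)$. Let $B_y$ and $C_y$ be the commuting operators that increase the arguments $l_b$ and $l_c$ by $y$. The function $(U_1,-U_2,0)$ is balanced, and for it

$$H_d(\cdot;y,x)=C_yA_x-B_yA'_x,\qquad H_a(\cdot;y,x)=B_yA_x-C_yA'_x.$$

We use the following implication twice. For commuting operators $O_y$ and functions $Z_x$,

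$$O_yZ_y=0\ \text{ and }\ O_yZ_x+O_xZ_y=0\quad\Longrightarrow\quad O_y^2Z_x=0.\tag{7}$$

It follows by applying $O_y$ to the second equation.

Add the identities of Proposition 1 for $H_d$ and $H_a$. Then (7) applies with $O_y=B_y+C_y$ and $Z_x=A_x-A'_x$. For a.e. $x$, letting $y\to0$ through admissible values gives $4(A_x-A'_x)=0$.

The identities for $H_d$ now give (7) with $O_y=C_y-B_y$ and $Z_x=A_x$. For a.e. $x$, continuity extends the conclusion to all $y$:

$$A_x(p+2y\mathbf e_c)-2A_x(p+y\mathbf e_b+y\mathbf e_c)+A_x(p+2y\mathbf e_b)=0.$$

Fix $l_a$ and $l_d$. On each segment $l_b+l_c=t$, the function $A_x$ is continuous and midpoint-affine, hence affine. Let $\kappa(t,x)$ be its slope in $l_c$. Identity (1) says that $\kappa(t,y)=0$ for $t>y$. Identity (2) says that

$$y\,\kappa(t+y,x)+x\,\kappa(t+x,y)=0\qquad(t>0).$$

For $y<x$ the second term is zero. Since admissible $y$ can be arbitrarily small, $\kappa(\cdot,x)\equiv0$.

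Thus $U_1=U_2$, and transferring length between $b$ and $c$ does not change their value. The hypothesis is invariant under relabeling, so all three functions agree and every transfer between terminal lengths preserves them. ∎

### Resolving a null model

Given a null model and an index $i$, take the two ingroup species paired by $T_i$. Shorten their terminal branches by a fixed $\sigma<\min p$, and insert a shared branch of SU length $\sigma$ and rate $\gamma$. We call this fixed model the *resolution toward $T_i$*.

With probability $e^{-\gamma\sigma}$ nothing coalesces in the new branch, and conditionally the gene tree has exactly the null law. Otherwise its topology is $T_i$.

### Proof of Theorem 1

**Necessity.** Suppose $X$ is safe. Resolve a null model toward $T_i$ and let $\gamma\to0$. This gives $\mathbb E[X_i-X_j]\ge0$ under the null model, for all $i,j$. The three expectations are therefore equal, and are zero by centering. Hence $h=\mathbb E[X_1\mid G]$ is balanced.

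By (S1), $h$ is regular and has a finite expansion $h_i(l,x)=\sum_\mu e^{-\mu\cdot l}\phi_{i,\mu}(x)$ with continuous coefficients. By continuity, (1) holds for every $x$. Distinct exponentials in $p$ are linearly independent, so (1) holds for each $\mu$ separately. Put $\theta_o=e^{-\mu_ox}$ and omit $\mu$ from the subscripts. The outgroups $a,b,c,d$ give, in order,

$$\begin{aligned}
\theta_b\phi_1+\theta_c\phi_2+\theta_d\phi_3&=0,&\qquad\theta_a\phi_1+\theta_d\phi_2+\theta_c\phi_3&=0,\\
\theta_d\phi_1+\theta_a\phi_2+\theta_b\phi_3&=0,&\theta_c\phi_1+\theta_b\phi_2+\theta_a\phi_3&=0.
\end{aligned}$$

Their sum gives $\phi_1+\phi_2+\phi_3=0$. The first two minus the last two then give $(\theta_a+\theta_b-\theta_c-\theta_d)\phi_1=0$.

If $\phi_1\not\equiv0$, the first factor vanishes on an interval, hence identically. Its derivative at zero gives $\mu_a+\mu_b=\mu_c+\mu_d$. Likewise, $\phi_2\not\equiv0$ forces $\mu_a+\mu_c=\mu_b+\mu_d$, and $\phi_3\not\equiv0$ forces $\mu_a+\mu_d=\mu_b+\mu_c$.

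Suppose $\phi_2\not\equiv0$. If $\phi_1\equiv0$, then $\phi_3=-\phi_2$, and the last two constraints give $\mu_a=\mu_b$. The transposition $(a\,b)$ then fixes $\mu$ and $T_1$ while exchanging $T_2$ and $T_3$. Label invariance gives $\phi_2=\phi_3$, a contradiction. So $\phi_1\not\equiv0$, and the first two constraints give $\mu_a=\mu_d$ and $\mu_b=\mu_c$.

Consequently $h_2=-F(l_a+l_d,l_b+l_c,x)$ for some $F$. Invariance under $(a\,b)(c\,d)$ makes $F$ symmetric, and invariance under $(a\,b)$ gives $h_3=-F^2$. Since $h_1+h_2+h_3=0$, we obtain (3) for $i=1$. The other cases follow by relabeling.

Let $G_{u,v,x}$ have topology $T_1$, terminal lengths $(0,0,u,v)$, and internal length $x$. Equation (3), extended by continuity to zero lengths, gives

$$3F(u,v,x)=\mathbb E[X_1-X_2\mid G_{u,v,x}].\tag{8}$$

As all coalescence rates tend to infinity, the gene tree converges to the species tree with its SU lengths. Safety and continuity therefore give $\mathbb E[X_1-X_2\mid G]\ge0$ on every tree of topology $T_1$. By (8), $F\ge0$.

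**Sufficiency.** Assume (3), and name the species as in Lemma 1. Exchanging $b$ and $c$ preserves $F^3$ and exchanges $T_1$ with $T_2$. Thus

$$\mathbb E[F^3(\delta_1-\delta_2)]=\mathbb E[F^3;\mathcal E]=:D_3.$$

The other two exchanges give $\mathbb E[F^2(\delta_1-\delta_3)]=\mathbb E[F^2;\mathcal E]=:D_2$ and $\mathbb E[F^1(\delta_2-\delta_3)]=0$. The expected scores are therefore $(D_2+D_3,-D_3,-D_2)$, which proves safety.

If $F\equiv0$, these tie. Otherwise $F$ is analytic by (8) and (S1), so it is positive a.e. With positive probability, $a$ and $b$ merge in their parent branch, at time $t_1$, and are joined by $c$ and then $d$ in the root population, at times $t_2<t_3$. These times have a joint density. On this event, up to an additive constant,

$$(l_a+l_d,\;l_b+l_c,\;x)=(t_1-t_2+2t_3,\;t_1+t_2,\;t_2-t_1).$$

This linear map is invertible, so $D_3>0$ and the score is consistent. ∎

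### Proof of Theorem 2

Average the score over the 24 relabelings, and center it. This preserves safety, consistency, and respect for identical sequences. It also preserves a strict preference for pairing two identical sequences, because all the differences being averaged are nonnegative.

Suppose the resulting score is safe, so that (3) holds. At $x=0$ the alignment law does not depend on the topology. Hence $F^2+F^3=-F^3=-F^2$ there, and $F(u,v,0)=0$.

Take $u,v>0$. By (S2), the alignments with positive probability on $G_{u,v,0}$ are exactly those in which $a$ and $b$ are identical. On each of them $X_1-X_2\ge0$, and by (8) the mean is zero. Thus $X_1=X_2$ on all of them, and likewise $X_1=X_3$. This proves the assertion about safety. Only these alignments occur on $G_{u,v,x}$, whatever $x$ is, so (8) gives $F\equiv0$. By Theorem 1 the score is not consistent.

It remains to check the examples. Suppose $a$ and $b$ are identical. The likelihood of any tree is at most the likelihood of its restriction to $a,c,d$. That value is attained on $T_1$ by attaching $b$ at distance zero from $a$, so $T_1$ is an ML topology. It is also most parsimonious, because every informative site supports it. Finally, $a$ and $b$ remain identical in every bootstrap replicate. Multiplying by a nonnegative weight preserves these comparisons. ∎

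### Embedding a null model in a larger tree

Fix a binary topology and an internal edge $e$. Its four adjacent edges lead to four rooted subtrees, which we index by $a,b,c,d$. We reuse $T_1,T_2,T_3$ and $\delta_1,\delta_2,\delta_3$ for the three ways of joining these subtrees. Such a gene tree has coordinates $(l,z,x)$: the four adjacent lengths, the lengths inside the subtrees, and $l(e)$.

Let $V_i(l,z,x)$ be the total weight of the quartets with one leaf in each subtree. If $G$ has topology $T_i$, then $X(T_i)-X(T_j)=V_i$ for both $j\ne i$.

For a smooth probability density $\nu$ with compact support in the positive orthant, put

$$\bar V_i(l,z,x)=\int V_i\big((l,z)+\xi,\,x\big)\,\nu(\xi)\,d\xi.$$

This is bounded and Lipschitz in $(l,z)$, uniformly in $x$. A null model, a vector $z>0$, and $\nu$ define a *null vector* $M$ with entries $M_i=\mathbb E[\bar V_i\delta_i]$. Let $\mathbf 1_i$ be the $i$th unit vector of $\mathbb R^3$.

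**LEMMA 2.** *Fix a null vector $M$ and an index $i$. For each $\gamma>0$ there is a sequence of mixed models on $T_i$, with internal CU lengths bounded below, along which $\mathbb E[\delta_1+\delta_2+\delta_3]\to1$ and*

$$\big(\mathbb E[V_j\delta_j]\big)_{j=1}^3\longrightarrow e^{-\gamma\sigma}\big(M+r(\gamma)\mathbf 1_i\big).$$

*Here $r(\gamma)\to0$ as $\gamma\to0$. If $V_i>0$, then $r$ takes every positive value.*

*Proof.* Resolve the null model toward $T_i$, and replace its leaves by the four subtrees, with SU lengths $z$. At each locus, add $\xi\sim\nu$ to the lengths of the four former terminal branches and of the branches inside the subtrees. Give all these branches coalescence rate $\Gamma$, and let $\Gamma\to\infty$.

With probability tending to one, the two lineages arriving at each node of each subtree merge within $\Gamma^{-1/2}$. For large $\Gamma$, this event and the delays do not depend on $\xi$. On this event one lineage leaves each former terminal branch. The gene tree then has coordinates $\big((l,z)+\xi+O(\Gamma^{-1/2}),\,x\big)$, where its topology, $l$, and $x$ follow the resolved four-species model. Integrating over $\xi$ replaces $V_j$ by $\bar V_j$, and the Lipschitz bound removes the error term.

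No coalescence in the inserted branch contributes $e^{-\gamma\sigma}M$. Let $R(t)$ be the mean of $\bar V_i$ given coalescence at time $t$ in that branch. It does not depend on $\gamma$, and the stated limit holds with

$$r(\gamma)=\int_0^\sigma\gamma e^{\gamma(\sigma-t)}R(t)\,dt.$$

This is continuous and tends to zero with $\gamma$. It is unbounded if $R>0$. ∎

**LEMMA 3.** *If every null vector has three equal entries, then $V_1=V_2=V_3$ a.e., and the four distributional derivatives $\partial V_1/\partial l_o$ coincide. The hypothesis holds for every safe weighting.*

*Proof.* Proposition 2, applied for each $z$, gives the conclusions for $\bar V$. As the support of $\nu$ shrinks to the origin, $\bar V\to V$ in $L^1_{\mathrm{loc}}$, which preserves them. For a safe weighting, Lemma 2 gives $M_i+r(\gamma)\ge M_j$ for $j\ne i$. Letting $\gamma\to0$, for each $i$, shows that the entries agree. ∎

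### Proof of Theorem 3

**The converse.** Each listed weight $w$ depends only on $L$, $|G|$, and the edge lengths on the internal path. For every set of four species, Lemma 1 gives

$$\mathbb E[w(\delta_1-\delta_2)]=\mathbb E[w(\delta_1-\delta_3)]=\mathbb E[w;\mathcal E]\ge0,\tag{9}$$

with strict inequality for positive weights. Sum this over the quartets on which $S$ and $S^*$ differ.

**(a)** Here $V_i$ is the weight itself. By Lemma 3, its derivatives vanish in all directions that fix $L$ and $x$. The positive orthant is convex, so the weight is a.e. a function of $(L,x)$, the same for all three topologies.

**(b)** Here $V_i$ is $\omega$ times the product of the four subtree sizes. Thus, on each topology, the partial derivatives of $\omega$ agree on the four edges adjacent to any internal edge.

If two internal edges meet, their sets of adjacent edges share the third edge at the meeting point. The internal edges form a connected subtree, and for $n\ge5$ every edge is adjacent to some other internal edge. Hence all partial derivatives agree, and $\omega=g_T(|G|)$ a.e. on each topology $T$. Lemma 3 also gives $g_T=g_{T'}$ a.e. for NNI neighbors. NNIs connect all binary topologies, so there is a single $g$.

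**(c)** For quartets with one leaf in each subtree, $\mathcal P=\{e\}$. Hence $V_i$ equals $s(G,e)\,e^{-\lambda(l_a+l_b+l_c+l_d)}$ times a positive function of $z$ that does not depend on $i$. By Lemma 3 and continuity, each of the following moves preserves $s(G,e)$:

1. transferring length among the four edges adjacent to $e$;
2. an NNI at $e$ that keeps all lengths, the new central edge again being called $e$;
3. an NNI at another edge of length zero.

We show that these moves connect all pairs $(G,e)$ with the same $l(e)$ and $|G|$.

Choose an edge adjacent to $e$ on the right as a reservoir, and transfer to it the lengths of the two adjacent edges on the left. If an edge on the left still has positive length, choose one nearest to $e$. The edges between it and $e$ have length zero, so move 3 can make it adjacent to $e$. Empty it into the reservoir. Repeating this makes every length on the left zero.

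Rearrange the left side so that a leaf $a$ is adjacent to $e$. Use its terminal edge as the new reservoir, and empty the right side in the same way. Now only $e$ and the terminal edge of $a$ can have positive length.

Any leaf $b$ on the right can be made adjacent to $e$, after which move 2 makes $e$ separate $\{a,b\}$ from the rest. The reservoir can be moved between $a$ and $b$, so the resulting value of $s$ depends only on this pair. Repeating the last step replaces $\{a,b\}$ by $\{a,b'\}$ for any other leaf $b'$. Such replacements connect all pairs. ∎

### Proof of Theorem 4

Fix four subtrees. All their null vectors have positive entries. Suppose two of them, $M$ and $M'$, are not proportional. Index the topologies so that the ratios $\rho_i=M'_i/M_i$ satisfy $\rho_1\ge\rho_2\ge\rho_3$. Then

$$\rho_2M+(\rho_1-\rho_2)M_1\mathbf 1_1=M'+(\rho_2-\rho_3)M_3\mathbf 1_3,$$

and at least one of the two added terms is positive.

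By Lemma 2, the normalized left side is a limit of distributions $P^\omega$ from models on $T_1$. The normalized right side is such a limit from models on $T_3$. A positive added term is obtained with fixed $\gamma$, so its sequence has internal CU lengths bounded below. A zero term is obtained by a diagonal sequence with $\gamma\to0$. Thus $\omega$ confounds species trees.

If $\omega$ does not confound species trees, all null vectors for these subtrees are therefore proportional to one positive vector $(c_1,c_2,c_3)$. Lemma 3 applies to the functions $V_i/c_i$. As in the proof of Theorem 3(b), $\omega=g_T(|G|)$ a.e., but now $g_T$ and $g_{T'}$ are proportional for NNI neighbors. Connectivity gives $g_T=c(T)g$.

Conversely, let $\omega=c(T)g(|G|)$ be bounded away from zero. Dividing $P^\omega(T)$ by $c(T)$ and renormalizing gives $P^g$, continuously. Take a quartet on which the two species topologies differ. Consider the $P^g$-probability of its first resolution minus that of its second. By (9), this is at least $(1-e^{-f})\inf g/\sup g$ along the first sequence, and at most zero along the second. The limits must differ. ∎

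### Proofs of the corollaries

**Corollary 1.** Let $\omega(G)$ be the probability of retention given $G$. By (S1) and (S2), it is continuous for nonnegative lengths and positive for positive lengths. If it had the form $c(T)g(|G|)$ a.e., continuity would make it constant on each set of trees with a given topology and total length, including those with zero-length edges. But $\omega$ is zero when all the length lies on one terminal edge, a contradiction. Theorems 3(b) and 4 now apply. ∎

**Corollary 2.** Take the species tree $(((a,c),b),d)$, whose unrooted topology is $T_2$. Give the terminal branches of $c$ and $d$ length $1$, give every other finite branch length $\varepsilon$, and set all rates to $f/\varepsilon$. The internal branch then has CU length $f$. As $\varepsilon\to0$, the gene tree lengths converge in probability to $l=(0,0,1,1)$ and $x=0$. Its topology is $T_1$ with probability $e^{-f}/3$.

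In the limit $a$ and $b$ are identical, so $\Lambda_1\ge\Lambda_2=\Lambda_3$. The rescaled support of $T_2$ is zero, and its expected score tends to zero.

Consider an alignment in which every site has $a=b\ne c=d$. It has positive limiting probability. For one site, the probability of this class of patterns has supremum $3/4$ on $T_1$, approached with zero terminal lengths and an infinite internal length.

On $T_2$ the supremum is smaller. Indeed, it is attained if infinite lengths are allowed, by compactness. If $l_a$ and $l_c$ are finite, then $\mathbb P(a\ne c)<3/4$. If either is infinite, that species is independent of the rest, and the class has probability at most $1/4$.

The patterns in this class are equiprobable, so $\Lambda_1>\Lambda_2=\Lambda_3$ on this alignment, and $T_1$ has positive rescaled support. The expected score of $T_1$ therefore has a positive limit. For small $\varepsilon$ it exceeds that of the true topology $T_2$. ∎
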